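# Tractability & Expressive Power of Qualification Domains

Claude

*Autonomous unpublished manuscript*

### A Dichotomy for Ground Programs over Products of Linear Domains

**Abstract.** The SQCLP scheme for uncertain logic programming takes a qualification domain as a parameter and builds compound domains as products. We classify all finite products of linearly ordered domains according to the behaviour of finite ground programs. Say that a linear domain *accumulates* if it has arbitrarily long attenuation products from which no factor can be dropped.

If at most one component accumulates, programs have polynomially many optimal answers, computable with polynomially many domain operations. However, some min-plus semiring programs of size $n$ then need translations of size $2^{\Omega(n/\log n)}$. This unconditional bound concerns translations whose size does not grow with the magnitude of the weights. It allows recursion, thresholds, proximity and any monotone re-encoding of the individual weights.

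If two components accumulate, programs can have $2^{\Theta(n)}$ optimal answers and can evaluate quantified Boolean formulas. If moreover some component has an element of infinite order, all min-plus programs have translations of polynomial size.

The dichotomy for answers does not extend to all domains expressible by real constraints. We construct one whose worst-case number of answers is $2^{\Theta(\sqrt{n\log n})}$.

## 1 Introduction

Two families of logic programming languages attach values to proofs. The first descends from the quantitative programs of van Emden (1986). A clause takes the greatest lower bound of the values of its body atoms and weakens it by an attenuation factor. The SQCLP scheme of Rodríguez-Artalejo and Romero-Díaz (2010), cited below as RR10, adds constraints, thresholds and proximity relations. It was implemented by Caballero et al. (2014).

The second family includes the semiring-based CLP of Bistarelli et al. (2001), where the values of the body atoms are multiplied in a semiring. When values are costs, the first family measures the weighted depth of a proof and the second its weighted size.

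RR10 combines domains by products, such as $\mathcal U\otimes\mathcal W$ for certainty and cost. Its semantics keeps incomparable values of an atom apart instead of joining them. Its conclusions observe, informally, that semiring programs have no natural counterpart in SQCLP unless multiplication is the greatest lower bound. This raises two questions. For which domains can all the best answers be computed efficiently? For which domains can semiring programs be expressed, by any encoding?

Special cases of the first question are known from multicriteria optimization. Hansen (1980) showed that path problems with two additive criteria can have exponentially many optimal values, whereas an additive and a bottleneck criterion give polynomially many. Brihaye and Goeminne (2023) proved PSPACE-completeness for reachability games with several additive weights.

The second question belongs to the theory of tropical circuits begun by Jerrum and Snir (1982). Hrubeš and Yehudayoff (2016) and Komarath et al. (2020) obtained superpolynomial gaps between monotone arithmetic circuits and branching programs. Hertrich and Stargalla (2026) proved lower bounds for tropical circuits with scalar multiplication. None of these models has both minimum and maximum. SQCLP has both, and having both can save exponentially many operations (Jukna and Seiwert 2020). Boolean lower bounds for monotone real circuits (Pudlák 1997) do not help either, since the two families of languages coincide on Boolean values.

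In this report we answer both questions for products of linear domains, and the dividing line turns out to be the same. All results concern finite ground programs. The size of a translation must be bounded independently of the magnitude of the weights.

1. Over *every* qualification domain, translations of certain min-plus programs of size $n$ have size $2^{\Omega(n/\log n)}$ or involve that many pairwise incomparable values (Theorem 3.1).
2. A product of linear domains has polynomially many optimal answers exactly when at most one component accumulates. In that case translations need size $2^{\Omega(n/\log n)}$. Otherwise they have polynomial size, provided that some component has an element of infinite order (Theorem 4.1).
3. The admissibility condition of RR10, namely expressibility in a constraint domain, does not suffice for the dichotomy on answers (Theorem 5.1).

Section 2 presents domains, programs and translations. Section 3 proves the lower bound, Section 4 proves the dichotomy, and Section 5 constructs the domain of intermediate growth. Section 6 concludes.

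## 2 Domains, Programs & Translations

### 2.1 Qualification Domains

**Definition 2.1 (Qualification domains, after RR10).** A *qualification domain* $\mathcal D$ is a lattice with order $\trianglelefteq$ and extreme points $\bot,\top$, together with an *attenuation* operation $\circ$. This operation is associative, commutative and monotone, has unit $\top$, and distributes over $\sqcap$. In particular $d\circ e\trianglelefteq d$. We write it as a product. The domain is *linear* if its order is total.

A *product domain* is a cartesian product $\mathcal D_1\times\dots\times\mathcal D_k$ or a strict product $\mathcal D_1\otimes\dots\otimes\mathcal D_k$ of linear *components*. The strict product is defined for components without zero divisors. It consists of a bottom element and the tuples with no coordinate $\bot$. ∎

In both kinds of product, $\trianglelefteq$, $\sqcap$ and $\circ$ act coordinatewise on non-bottom elements.

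**Definition 2.2 (Accumulation).** A finite sequence of elements is *irredundant* if omitting any one of them changes the product. A linear domain *accumulates* if it has arbitrarily long irredundant sequences. An element has *infinite order* if its powers are pairwise distinct. ∎

If a domain does not accumulate, there is a bound $h$ such that every product equals one of its subproducts with at most $h$ factors.

**Example 2.1.** The domains $\mathcal U=([0,1],\le,\times)$ and $\mathcal W=([0,\infty],\ge,+)$, and the integer variant $\mathcal W_d$, have elements of infinite order and therefore accumulate. The other basic domains of RR10 are $\mathcal B,\mathcal U',\mathcal W',\mathcal W'_d$. They satisfy $\circ=\sqcap$, so $h=1$. The Łukasiewicz t-norm accumulates without having an element of infinite order. ∎

### 2.2 Ground Programs and their Answers

We treat ground atoms as nullary predicate symbols.

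**Definition 2.3 (Programs, trees and answers).** A *program* is a finite set of clauses
$$A\xleftarrow{\alpha}B_1\sharp w_1,\dots,B_m\sharp w_m$$
with a reflexive and symmetric $\mathcal D$-valued proximity relation $\mathcal S$ on atoms. An omitted factor $\alpha$ is $\top$, and an omitted threshold $w_j$ imposes no condition. The *size* of a program is its number of atom occurrences plus the number of pairs of distinct atoms with $\mathcal S\neq\bot$.

A *tree* for $A'$ consists of a clause as above with $\mathcal S(A',A)\ne\bot$ and of trees $T_j$ for the $B_j$. Its value is
$$\mathcal S(A',A)\ \sqcap\ \alpha\circ\big(\mathrm{val}(T_1)\sqcap\dots\sqcap \mathrm{val}(T_m)\big).$$
It is *legal* if each $T_j$ is legal and $\mathrm{val}(T_j)\trianglerighteq w_j$. The *optimal answers* of an atom are the maximal non-bottom values of its legal trees. We write $\mathrm{ans}_{\mathcal D}(n)$ for their largest number in programs of size at most $n$. ∎

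By induction on derivations, the rule SQDA of RR10 derives $A\sharp d$, for $d\ne\bot$, exactly when $A$ has a legal tree of value $\trianglerighteq d$.

A program is *normal* if $\mathcal S$ is the identity and all its clauses have the forms
$$p\xleftarrow{\alpha}\qquad\qquad p\xleftarrow{\alpha}p'\sharp w\qquad\qquad p\leftarrow p',p''$$
where the head of a clause of the third form heads no other clause. A tree is *reduced* if no atom repeats along a branch.

**Lemma 2.1 (Normal Form Lemma).** Every program has a normal version of linear size in which the legal trees of the original atoms have the same values. Moreover, in a normal program:

1. The value of a tree is the greatest lower bound, over its branches, of the product of the factors along the branch.
2. Replacing a subtree by a legal tree for the same atom, of greater or equal value, preserves legality and does not decrease the value.
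3. A smallest legal tree for $p$ of value $\trianglerighteq d$ is reduced.

*Proof.* Rename each head $A$ to $A^\circ$ and add $A\leftarrow A^\circ$. For each pair of distinct close atoms add $A'\leftarrow A^\circ,C$, where $C$ is a new fact with factor $\mathcal S(A',A)$. Then give each threshold, each binary conjunction and each attenuation a clause of its own.

Item 1 follows from distributivity and item 2 from monotonicity. For item 3, the value of a subtree is at least that of the whole tree, so item 2 lets us cut out any repetition. ∎

### 2.3 Semiring Programs and their Translations

**Definition 2.4 (Min-plus programs).** A *min-plus program* $Q$ is a finite set $I$ of ground Horn clauses with a provable goal atom. Its size is its number of atom occurrences. For clause weights $x\in\mathbb N^I$, let $f_Q(x)$ be the least total weight of a proof tree for the goal. ∎

These are the ground programs of Bistarelli et al. over the semiring $(\min,+)$, with one weighted fact attached to each clause.

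**Definition 2.5 (Translations).** A *template* is a program in which each attenuation factor or proximity degree is a constant or an arbitrary order-reversing function of one weight $x_i$. It *computes $f$ up to $N$* if there are an atom $G$ and non-bottom thresholds $\beta_0\trianglerighteq\beta_1\trianglerighteq\cdots$ such that, for all $x\in\{0,\dots,N\}^I$ and $\theta\in\mathbb N$,
$$G\sharp\beta_\theta\text{ is derivable at }x\iff f(x)\le\theta .$$
The *translation size* $\mathrm{tr}_{\mathcal D}(Q)$ is the least $s$ such that, for every $N$, some template over $\mathcal D$ of size at most $s$ computes $f_Q$ up to $N$. It is $\infty$ if there is no such $s$. ∎

The template may depend on $N$ in every respect but its size. If factors had to be the weights themselves, the function $2^nx_1$ would give a trivial exponential lower bound over $\mathcal W$. Under our definition a single fact computes that function.

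## 3 A Lower Bound for Translations

### 3.1 Skew Systems

The *width* of a normal template is the largest size of an antichain among the values of its reduced legal trees, taken over all atoms and all $x$. Over a linear domain it is $1$. Our first step removes the qualification domain from the problem. Put $\Gamma=\{0,\dots,N\}^I$.

**Definition 3.1 (Skew systems).** A *skew system* is a finite family of nondecreasing maps $F_v:\Gamma\to\mathbb N$, indexed by *nodes*. For each $x\in\Gamma$ there must be a strict partial order, read as "earlier", under which every node $v$ has one of these properties:

- **(M)** $F_v=\max(F_u,F_{u'})$ on all of $\Gamma$, for earlier nodes $u,u'$.
- **(S)** There are an index $i$ and at most one earlier node $u$ such that, for all $y$, the inequality $F_v(y)>F_v(x)$ implies $y_i>x_i$ or $F_u(y)>F_u(x)$. ∎

**Lemma 3.1 (Skew System Lemma).** If a normal template of size $s$ and width $w$ computes $f$ up to $N$, then $f$ belongs to a skew system with at most $sw+1$ nodes.

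*Proof.* By the theorem of Dilworth (1950), the finitely many values of reduced legal trees can be partitioned into chains $C_1,\dots,C_w$. Say that $p$ *covers* $d$ at $x$ if $p$ has a legal tree of value $\trianglerighteq d$ at $x$. Let $F_{p,k}(x)$ be the number of elements of $C_k$ that $p$ does not cover at $x$. This map is nondecreasing, and it determines which elements of $C_k$ are covered. Add a node $o$ with $F_o=f$.

Fix $x$. If $p$ covers no element of $C_k$, then (S) holds vacuously for $(p,k)$. Otherwise attach to $(p,k)$ the largest covered $d\in C_k$ and a smallest legal tree $T$ for $p$ of value $\trianglerighteq d$. Declare one such node earlier than another if its $d$ is strictly larger, or if its $d$ is the same and its tree is smaller. Place $o$ last. We distinguish cases according to the root clause of $T$, which is a reduced tree.

- *The clause is $p\leftarrow p',p''$.* Then $F_{p,k}=\max(F_{p',k},F_{p'',k})$. Both nodes are earlier, since $p'$ and $p''$ cover $d$ by smaller trees.
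- *The clause has one body atom $p'$.* Let $x_i$ be the weight on which its factor depends, with $i$ arbitrary for a constant factor. The subtree has a value $d'\trianglerighteq d$ in some chain $C_{k'}$, so $(p',k')$ is earlier. If $y_i\le x_i$ and $F_{p',k'}(y)\le F_{p',k'}(x)$, then $p'$ covers $d'$ at $y$, and hence $p$ covers $d$ at $y$. This is (S).
- *The clause is a fact.* Then (S) holds with no earlier node.

Finally, $G$ has a reduced legal tree at $x$ whose value is $\trianglerighteq\beta_{f(x)}$ and lies in some $C_k$. Then $F_{G,k}(y)\le F_{G,k}(x)$ implies $f(y)\le f(x)$, which is (S) for $o$. ∎

### 3.2 Pebbling Programs

Let $H$ be a directed acyclic graph with vertex set $V$. We assume that every vertex has at most two children and is reachable from a root $r$.

In the *black-white pebble game*, a black pebble may be placed on a vertex whose children all carry pebbles, and may be removed at any time. A white pebble may be placed at any time, and may be removed when all the children carry pebbles. The game starts with no pebbles and ends with a single black pebble on $r$. Let $\mathrm{bw}(H)$ be the least number of simultaneous pebbles that suffices.

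**Fact 3.1 (Gilbert and Tarjan 1978).** There are such graphs with at most $n$ vertices and $\mathrm{bw}(H)=\Omega(n/\log n)$.

**Definition 3.2 (Pebbling programs).** The min-plus program $Q_H$ has the goal atom $(r,0)$ and the atoms $(e,0),(e,1)$ for each vertex $e\ne r$. Its *clauses at $e$* are all the clauses with a head $(e,a)$ and one body atom $(e',a')$ for each child $e'$ of $e$. A *labelling* is a map $\sigma:V\to\{0,1\}$ with $\sigma(r)=0$. ∎

The size of $Q_H$ is $O(|V|)$. Write $f=f_{Q_H}$.

For an integer function $\varphi$ on atoms, define the *gradient* $\nabla\varphi\in\mathbb Z^I$. Its entry at a clause is the value of $\varphi$ at the head minus the sum of its values at the body atoms. Under these weights every proof tree of the goal has weight $\varphi(r,0)$, so
$$f(x+\nabla\varphi)=f(x)+\varphi(r,0).\tag{1}$$

Let $\mathbf 1_e$ be the indicator vector of the clauses at $e$. It is the gradient of the function counting the paths to $e$, and adding it raises $f$ by at least $1$. Hence the all-ones vector $\mathbf 1$ is a gradient, and adding it raises $f$ by a constant $q\ge1$.

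A *box* is a set $[x;R]=\{y:x\le y\le x+R\mathbf 1\}\subseteq\Gamma$ whose corner $x$ is a gradient. For a vertex $e$, put
$$\mathrm{Viol}(e)=\{\psi\in\{0,1\}^V:\ \psi(e)=1\text{ and }\psi(e')=0\text{ for all children }e'\text{ of }e\}.$$

The next lemma is the core of the argument. It shows that, on a suitable box, a node can be sensitive to a vertex only if it determines the label of that vertex. Tracing an inequality backwards through a monotone computation is an idea from Karchmer and Wigderson (1990).

**Lemma 3.2 (Localization Lemma).** For all $H$ and $\nu$ there is an $N$ with the following property. In any skew system on $\Gamma$ with at most $\nu$ nodes and $F_o=f$, each node $v$ can be given a set $\Lambda_v$ of labellings and a set $\Psi_v\subseteq\{0,1\}^V$ such that:

- **(a)** $\Lambda_o$ contains all labellings, and $\Psi_o$ contains all $\psi$ with $\psi(r)=1$.
- **(b)** If two members of $\Lambda_v$ differ at $e$, then membership in $\Psi_v$ does not depend on $\psi(e)$.
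- **(c)** For each labelling $\sigma$ there are nodes $v_0=o,v_1,\dots,v_m$ and vertices $e_0,\dots,e_m$ with $\sigma\in\Lambda_{v_t}$ and $\Psi_{v_t}\subseteq\Psi_{v_{t+1}}\cup\mathrm{Viol}(e_t)$ for all $t\le m$. Here $\Psi_{v_{m+1}}$ stands for $\emptyset$.

*Proof.* **Choice of a box.** Let $\Phi$ be the set of $\{0,1\}$-valued functions on atoms. Their gradients have entries between $-2$ and $1$. Put
$$J=\nu|\Phi|+1,\qquad c=2Jq+1,\qquad B=3c+2J+1.$$
The *probes* of a box $[x;B\rho]$ are the following points, for $\varphi\in\Phi$ and $0\le j\le J$:
$$y(\varphi,j)=x+\rho\big((2c+j)\mathbf 1+c\nabla\varphi\big),\qquad z(j)=x+\rho(2c+2J-j)\mathbf 1 .$$
For each probe $y$, the set $[y;\rho]$ is a box contained in $[x;B\rho]$.

Given a labelling $\sigma$, let $y^\sigma$ agree with $y$ on the clauses whose atoms all have the form $(e,\sigma(e))$, and equal $N$ elsewhere. Consider the nondecreasing maps $F_v$ and $F_v^\sigma:y\mapsto F_v(y^\sigma)$. There are at most $\mu=\nu(1+2^{|V|})$ of them.

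An ordered pair $(F,F')$ of these maps is *separated* on $[x;R]$ if $F(x)\ge F'(x+R\mathbf 1)$. It then remains separated on every sub-box.

Take $N=B^{\mu^2+1}$ and start with $[0;N]$. As long as the box $[y;\rho]$ of some probe separates a new pair, pass to that box. After at most $\mu^2$ moves we reach a box $[x;R]$, with $R=B\rho$ and $\rho$ a positive integer, such that
$$F(y)<F'(y+\rho\mathbf 1)\quad\text{for every probe $y$ and every pair $(F,F')$ not separated on $[x;R]$.}\tag{2}$$

**Definition of the sets.** Put
$$\Lambda_v=\{\sigma:F_v(x^\sigma)<F_v(x+R\mathbf 1)\}.$$
By (2), for $\sigma\in\Lambda_v$ and every probe $y$,
$$F_v(y^\sigma)<F_v(y+\rho\mathbf 1).\tag{3}$$
The sets
$$S_v(j)=\{\varphi\in\Phi:F_v(y(\varphi,j))>F_v(z(j))\}$$
grow with $j$. Since $J>\nu|\Phi|$, some $j<J$ satisfies $S_v(j)=S_v(j+1)$ for all $v$. Fix this $j$ and call the common set $S_v$. Identify $\psi\in\{0,1\}^V$ with the function $(e,a)\mapsto\psi(e)$, and let $\Psi_v=S_v\cap\{0,1\}^V$.

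**Item (a).** Since $x$ is a gradient, all proof trees of the goal are optimal at $x$, including the one labelled by $\sigma$. Thus $f(x^\sigma)=f(x)<f(x+R\mathbf 1)$. If $\psi(r)=1$, then (1) gives
$$f(y(\psi,j))-f(z(j))=\rho\big(c-2(J-j)q\big)>0.$$

**Item (b).** Let $\sigma\in\Lambda_v$, and let $\varphi,\varphi'\in\Phi$ agree on all atoms $(e,\sigma(e))$. If $\varphi\in S_v$, then (3) gives
$$F_v(z(j+1))<F_v(y(\varphi,j))\le F_v(y(\varphi,j)^\sigma)=F_v(y(\varphi',j)^\sigma)<F_v(y(\varphi',j+1)).$$
So $\varphi'\in S_v$, and the converse holds by symmetry.

Now let $\sigma,\sigma'\in\Lambda_v$ differ at $e$, and let $\psi,\psi'$ differ only at $e$. Let $\varphi$ equal $\psi'(e)$ at the atom $(e,\sigma'(e))$ and agree with $\psi$ at all other atoms. Then $\varphi$ agrees with $\psi$ along $\sigma$ and with $\psi'$ along $\sigma'$. Hence $\psi\in S_v$ iff $\varphi\in S_v$ iff $\psi'\in S_v$.

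**Item (c).** Fix $\sigma$, and use the order of Definition 3.1 at the point $\hat z=z(j+1)^\sigma$. Let $\sigma\in\Lambda_v$. We claim that for some vertex $e$, either $\Psi_v\subseteq\mathrm{Viol}(e)$, or an earlier node $u$ has $\sigma\in\Lambda_u$ and $\Psi_v\subseteq\Psi_u\cup\mathrm{Viol}(e)$. Iterating the claim from $o$ proves (c).

*Suppose that $v$ has property (S)*, with index $i$ and possibly a node $u$. Let $i$ be a clause at $e$. For $\psi\in\Psi_v$, (3) gives
$$F_v(y(\psi,j))>F_v(z(j))>F_v(\hat z).$$
This leaves two possibilities:

- $y(\psi,j)_i>\hat z_i\ge z(j+1)_i$. This forces $(\nabla\psi)_i>0$, that is, $\psi\in\mathrm{Viol}(e)$.
- $F_u(y(\psi,j))>F_u(\hat z)$. Since $\hat z\ge z(j+1)$, we get $\psi\in S_u(j+1)$. Since $\hat z\ge x^\sigma$, we get $\sigma\in\Lambda_u$.

The claim follows in this case.

*Suppose that $v$ has property (M).* Name the two earlier nodes so that $F_u(x+R\mathbf 1)=F_v(x+R\mathbf 1)$. Then $\sigma\in\Lambda_u$, because $F_u\le F_v$. If $(F_{u'},F_u)$ is separated, then $F_v$ is constant on the box and $\Psi_v=\emptyset$. Otherwise (2) gives, for $\psi\in\Psi_v$,
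$$F_u(y(\psi,j+1))\ge F_v(y(\psi,j))>F_v(z(j))\ge F_u(z(j+1)).$$
So $\Psi_v\subseteq\Psi_u$, and any vertex $e$ will do. ∎

The following theorem is the main result of this section. Its proof adapts the extraction of pebblings from resolution refutations due to Ben-Sasson (2009).

**Theorem 3.1 (Size and width of translations).** Suppose that for every $N$ some normal template of size at most $s$ and width at most $w$, over any qualification domain, computes $f_{Q_H}$ up to $N$. Then
$$sw+1\ge 2^{\mathrm{bw}(H)/2-2}.$$
In particular, some min-plus programs of size $O(n)$ require $sw=2^{\Omega(n/\log n)}$.

*Proof.* Apply Lemmas 3.1 and 3.2 with $\nu=sw+1$. Let $Z_v$ be the set of vertices on which all members of $\Lambda_v$ agree. Then $r\in Z_v$ and $|\Lambda_v|\le2^{|V|-|Z_v|}$. By (b), membership in $\Psi_v$ depends only on the coordinates in $Z_v$.

Fix $\sigma$ and take the sequences given by (c). Put $Z_{v_{m+1}}=\{r\}$ and
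$$X_t=Z_{v_t}\cup Z_{v_{t+1}}\cup\{e_t\}\cup\{\text{children of }e_t\}.$$
A *run* of a vertex $e$ is a maximal interval of times $t$ with $e\in X_t$. By induction from the leaves, call a run of $e$ *earned* if it contains a time $t$ at which $e_t=e$ and the current runs of all the children of $e$ are earned.

The unique run of $r$ is earned. Suppose it is not, and let $\psi_t$ be the indicator of the vertices of $X_t$ whose current run is not earned. Then $\psi_0\in\Psi_{v_0}$ by (a). By construction $\psi_t\notin\mathrm{Viol}(e_t)$, so $\psi_t\in\Psi_{v_t}$ implies $\psi_t\in\Psi_{v_{t+1}}$. For $t<m$ this implies $\psi_{t+1}\in\Psi_{v_{t+1}}$, since $\psi_t$ and $\psi_{t+1}$ agree on $Z_{v_{t+1}}\subseteq X_t\cap X_{t+1}$. We arrive at $\psi_m\in\emptyset$, a contradiction.

Now play the pebble game on the earned runs. Place a white pebble when such a run begins. Exchange it for a black pebble at a time when the run is earned, which is allowed because the children then carry pebbles. Remove it when the run ends, except on $r$. This pebbles $H$ with at most $\max_t|X_t|$ pebbles, and
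$$\max_t|X_t|\le 2\max_t|Z_{v_t}|+2.$$

Hence each of the $2^{|V|-1}$ labellings belongs to some $\Lambda_v$ with $|Z_v|\ge\mathrm{bw}(H)/2-1$. Covering them all takes at least $2^{\mathrm{bw}(H)/2-2}$ nodes. The last assertion follows from Fact 3.1. ∎

## 4 The Dichotomy for Product Domains

Throughout this section $\mathcal D$ is a fixed product domain with components $\mathcal D_1,\dots,\mathcal D_k$. Hidden constants may depend on $\mathcal D$.

### 4.1 At Most One Accumulating Component

Assume that in each of $\mathcal D_2,\dots,\mathcal D_k$ every product equals a subproduct with at most $h$ factors.

**Proposition 4.1 (Few answers).** The tree values of a normal program of size $n$ lie in at most $(n+1)^{h(k-1)}$ chains. All optimal answers can be computed with polynomially many applications of $\circ$, $\sqcap$ and $\trianglelefteq$.

*Proof.* By Lemma 2.1(1) and linearity of the components, each coordinate of a value is the product along one branch. So each coordinate after the first takes at most $(n+1)^h$ values. Tuples that agree on all these coordinates are comparable.

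By Lemma 2.1(2), the maximal values of legal trees of height at most $t+1$ are obtained by applying the clauses to those of height at most $t$. Each round handles polynomially many values. By Lemma 2.1(3), $n$ rounds suffice. ∎

This does not yet bound the width of a template, because all the coordinates of its factors may vary with the weights. The next lemma shows that such variation is useless.

**Lemma 4.1 (Freezing Lemma).** Let $H$ have more than $h$ vertices. Suppose that for every $N$ a normal template over $\mathcal D$ of size at most $s$ computes $f=f_{Q_H}$ up to $N$. Then these templates can be chosen of width at most $(s+1)^{h(k-1)}$.

*Proof.* A *test* is given by a coordinate other than the first, a multiset of at most $h$ attenuation factors, and either a body threshold or the goal threshold $\beta_\theta$. It states that, in that coordinate, the product of the factors at the weights $y$ is at least the threshold. There are at most $\kappa=k(s+1)^{h+1}$ tests. A true test remains true when $y$ decreases or $\theta$ increases.

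Whether a given tree is legal and has value $\trianglerighteq\beta_\theta$ depends only on the first coordinates and on the truth values of the tests. Indeed, by Lemma 2.1(1) all the conditions concern products along branches. In a coordinate after the first, a product meets a threshold iff all its subproducts with at most $h$ factors do.

Call a test *settled* on $[x;R]$ if its truth value is the same for all $y\in[x;R]$ and all $\theta$ with $f(x)\le\theta\le f(x)+qR$. This property passes to sub-boxes. Any test can be settled on a sub-box of $[x;(2q+1)\rho]$ of side $\rho$. To see this, evaluate it at $y=x+\rho\mathbf 1$ and $\theta=f(x)+2q\rho$.

- If it is false there, it is false throughout $[x+\rho\mathbf 1;\rho]$.
- If it is true there, choose a vertex $e$ none of whose clause weights occurs in the test. The test is then true throughout $[x+2q\rho\mathbf 1_e;\rho]$.

Given $N\ge1$, take a template that computes $f$ up to $N(2q+1)^\kappa$ and settle its tests in turn. We obtain a box $[x;N]$ on which all of them are settled.

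Define a new template in the weights $y\in\{0,\dots,N\}^I$. Evaluate the first coordinate of each factor at $x+y$ and the other coordinates at $x$. Use the goal thresholds $\beta_{f(x)+\min(\theta,qN)}$. The tests have the same truth values as in the old template at $x+y$. Since $f(x+y)=f(x)+f(y)$ and $f(y)\le qN$, the new template computes $f$ up to $N$.

The coordinates of its factors after the first are constants. Its width is therefore bounded as in Proposition 4.1. ∎

### 4.2 Two Accumulating Components

Now assume that $\mathcal D_1$ and $\mathcal D_2$ accumulate. Together they can remember arbitrarily many bits along a branch.

**Lemma 4.2 (Memory Lemma).** For every $K$ there are elements $a_1,b_1,\dots,a_K,b_K$ such that $\gamma=\prod_ja_jb_j\neq\bot$ and, for all $n_1,\dots,n_K\in\{0,1,2\}$,
$$\gamma\trianglelefteq\prod_j a_j^{\,n_j}b_j^{\,2-n_j}\iff n_1=\dots=n_K=1.$$

*Proof.* Call $\tau_0,\dots,\tau_K$ a *ladder* if $\tau_j\trianglelefteq\tau_0\cdots\tau_{j-1}$ for all $j$, and $\tau_0\tau_1\cdots\tau_K$ is strictly below $\tau_1\cdots\tau_K$.

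Every accumulating linear domain has a ladder. Take an irredundant sequence $c_1\trianglerighteq c_2\trianglerighteq\cdots$ of length $2^{K+1}$ and put
$$\tau_j=\prod_{2^j\le i<2^{j+1}}c_i .$$
The first condition holds because $\tau_j$ has more factors than $\tau_0\cdots\tau_{j-1}$, and none of them is larger. The second holds because subsequences of irredundant sequences are irredundant.

Take ladders $\tau$ in $\mathcal D_1$ and $\tau'$ in $\mathcal D_2$. Put $a_j=(\tau_j,\top,\dots,\top)$ and $b_j=(\top,\tau'_j,\top,\dots,\top)$. Let $j$ be the largest index with $n_j\ne1$. If $n_j=2$, the first coordinate of the product is at most
$$\tau_j^2\tau_{j+1}\cdots\tau_K\trianglelefteq\tau_0\tau_1\cdots\tau_K,\tag{4}$$
which is strictly below the first coordinate of $\gamma$. If $n_j=0$, the same happens in the second coordinate. ∎

**Proposition 4.2 (Quantified Boolean formulas).** For every closed prenex formula with a 3-CNF matrix there is a threshold-free program of linear size which derives $p_1\sharp\gamma$ iff the formula is true.

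*Proof.* Let $z_1,\dots,z_m$ be the variables in order of quantification. Number the literal occurrences $1,\dots,K$. The program has the following clauses.

- For each $i\le m$ and $\varepsilon\in\{0,1\}$, the clause $p_{i,\varepsilon}\xleftarrow{\alpha}p_{i+1}$. Here $\alpha$ has one factor for each occurrence $j$ of $z_i$. It is $a_j$ if $z_i=\varepsilon$ makes that literal true, and $b_j$ otherwise.
- For existential $z_i$, the clauses $p_i\leftarrow p_{i,0}$ and $p_i\leftarrow p_{i,1}$. For universal $z_i$, the clause $p_i\leftarrow p_{i,0},p_{i,1}$.
- For the $l$-th disjunction, one clause $p_{m+l}\xleftarrow{\alpha}p_{m+l+1}$ for each way of marking its occurrences as true or false, with at least one true. Here $\alpha$ has the factor $b_j$ if $j$ is marked true, and $a_j$ otherwise.
- A fact for the last atom.

A tree for $p_1$ is a strategy for the existential player, together with a choice of marks on each branch. By Lemma 4.2, the product along a branch is $\trianglerighteq\gamma$ iff the marks agree with the assignment. Lemma 2.1(1) completes the proof. ∎

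**Proposition 4.3 (Polynomial translations).** If moreover $\mathcal D_1$ has an element $g$ of infinite order, then $\mathrm{tr}_{\mathcal D}(Q)$ is polynomial in the size $n$ of $Q$.

*Proof.* Call a multiset of clauses of $Q$ *balanced* if every atom occurs in it as often in heads as in bodies, counting one extra body occurrence for the goal.

The clauses of a proof tree of the goal form a balanced multiset. Conversely, every balanced multiset contains such a tree. Expand the goal from the top, using up one copy of a clause at each step. At all times, the number of unused clauses with head $p$ equals the number of open leaves $p$ plus the number of body occurrences of $p$ in unused clauses. So the expansion never gets stuck.

Some optimal tree repeats no clause along a branch. It has at most $\prod_{i\in I}(1+|\mathrm{body}(i)|)<2^n$ nodes. Therefore $f_Q(x)$ is the least weight of a balanced multiset with multiplicities below $2^n$.

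Write these multiplicities in binary. Balance is then expressed by a 3-CNF of polynomial size, with auxiliary variables. Apply the construction of Proposition 4.2 with all variables existential.

Given $N$, choose $M$ greater than all the values of $f_Q$ on $\{0,\dots,N\}^I$, and use the ladder $\tau_j=g^{M2^j}$ in $\mathcal D_1$. Identify $g$ with $(g,\top,\dots,\top)$. In the clause that sets bit $t$ of the multiplicity of $i$ to $1$, multiply the factor by $g^{2^tx_i}$. Put
$$\beta_\theta=\gamma\, g^{\min(\theta,M-1)}.$$

Each tree now has a single branch. A branch with a wrong mark fails every threshold $\beta_\theta$. Either its second coordinate is strictly below that of $\gamma$, or by (4) its first coordinate is at most that of $\gamma g^M$. A correctly marked branch has value $\gamma g^{t}$, where $t$ is the weight of its balanced multiset. So $p_1\sharp\beta_\theta$ is derivable iff $f_Q(x)\le\theta$. ∎

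We can now state the main result of the report.

**Theorem 4.1 (Dichotomy for product domains).** Let $\mathcal D$ be a cartesian or strict product of finitely many linear qualification domains.

1. Suppose that at most one component accumulates. Then $\mathrm{ans}_{\mathcal D}(n)=n^{O(1)}$, and the optimal answers are computable with polynomially many domain operations. Some min-plus programs $Q_n$ of size $O(n)$ have $\mathrm{tr}_{\mathcal D}(Q_n)\ge2^{\Omega(n/\log n)}$.
2. Suppose that at least two components accumulate. Then $\mathrm{ans}_{\mathcal D}(n)=2^{\Theta(n)}$, and programs of linear size decide quantified 3-CNF formulas. If moreover some component has an element of infinite order, then $\mathrm{tr}_{\mathcal D}(Q)$ is polynomial in the size of $Q$.

*Proof.* 1. The claims about answers follow from Lemma 2.1 and Proposition 4.1. Take $H$ from Fact 3.1, and suppose that $f_{Q_H}$ has normal templates of size at most $s$ for all $N$. For large $n$, Lemma 4.1 and Theorem 3.1 give
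$$s(s+1)^{h(k-1)}+1\ge2^{\Omega(n/\log n)}.$$
Normalization changes the size only by a constant factor, so the bound on $\mathrm{tr}_{\mathcal D}$ follows.

2\. Consider the clauses $p_j\xleftarrow{a_j}p_{j+1}$ and $p_j\xleftarrow{b_j}p_{j+1}$ for $j\le K$, with the fact $p_{K+1}$. They give $2^K$ trees for $p_1$. Suppose that the value of one tree is at least that of another, and multiply both by the factors that the second tree does not use. Lemma 4.2 then shows that the two trees coincide. So there are $2^K$ optimal answers.

Conversely, in a normal program each coordinate of the value of a reduced tree is the product of a subset of the factors. Hence $\mathrm{ans}_{\mathcal D}(n)=2^{O(n)}$. The remaining claims are Propositions 4.2 and 4.3, since a component with an element of infinite order accumulates. ∎

## 5 An Expressible Domain of Intermediate Growth

RR10 calls $\mathcal D$ *existentially expressible* in the real constraint domain $\mathcal R$ if its non-bottom elements can be encoded injectively as terms, so that the set of codes and the relation $x\trianglelefteq y\circ z$ are defined by existential constraints. This property allows growth rates that product domains exclude.

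### 5.1 The Domain

A *level* is an element $\lambda$ of $\mathbb R\times\{1,2\}$, ordered lexicographically. Its second entry is its *type*. The domain $\mathcal E$ consists of $\top$, $\bot$, the *steps* $\langle\lambda,t\rangle$ with $t\ge0$, and the *points* $(\lambda,p)$ with $p\in\mathbb R^3_{\ge0}$. The *shadow* of a point is
$$\mathrm{sh}(\lambda,p)=\begin{cases}(\max(p_1,p_3),\,p_2,\,0)&\text{if $\lambda$ has type 1,}\\ (p_1,\,\max(p_2,p_3),\,0)&\text{if $\lambda$ has type 2.}\end{cases}$$
Steps and $\top$ have shadow $0$. Vectors are compared coordinatewise.

**Order.** All steps lie above all points, and:

- $\langle\lambda,t\rangle\trianglelefteq\langle\lambda',t'\rangle$ iff $\lambda<\lambda'$, or $\lambda=\lambda'$ and $t\ge t'$.
- $(\lambda,p)\trianglelefteq(\lambda',p')$ iff $\lambda=\lambda'$ and $p\ge p'$, or $\lambda>\lambda'$ and $p\ge\mathrm{sh}(\lambda',p')$.

**Attenuation.** The element $\top$ is the unit and $\bot$ is absorbing. The product of two points is $\bot$. Two steps of the same level multiply by adding their second entries. The product of two steps of different levels is the one of smaller level. Finally,
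$$\langle\mu,t\rangle\circ(\lambda,p)=\begin{cases}(\lambda,p)&\text{if }\lambda<\mu,\\ (\lambda,\,p+(0,0,t))&\text{if }\lambda=\mu,\\ \bot&\text{if }\lambda>\mu.\end{cases}$$

**Lemma 5.1.** $\mathcal E$ is a qualification domain, and it is existentially expressible in $\mathcal R$.

*Proof.* At each level, taking shadows preserves maxima and fixes the vectors with $p_3=0$. So the order is transitive, and the lattice operations on points are as follows.

- At equal levels, the meet is $(\lambda,\max(p,p'))$ and the join is $(\lambda,\min(p,p'))$.
- For $\lambda<\lambda'$, the meet is $(\lambda',\max(\mathrm{sh}(\lambda,p),p'))$. The join is $(\lambda,p^*)$, where $p^*$ is the greatest vector with $p^*\le p$ and $\mathrm{sh}(\lambda,p^*)\le p'$.

All other pairs of elements are comparable.

The steps and $\top$ form a linearly ordered commutative monoid. Applying two steps in turn to a point has the same effect as applying their product, and any product containing two points is $\bot$. This gives associativity.

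Each step preserves the meets above, as one checks by comparing its level with the larger of the two levels. A smaller step sends a given point to a smaller or equal element. Monotonicity follows. So does distributivity, since only points can be incomparable.

Encode the non-bottom elements by tuples of reals of a fixed length. The codes and the relation $x\trianglelefteq y\circ z$ are defined by Boolean combinations of linear inequalities. Every such set is a projection of the zero set of a polynomial, and so is defined by an existential $\mathcal R$-constraint. ∎

### 5.2 Counting its Answers

**Theorem 5.1 (Intermediate growth).** $\mathrm{ans}_{\mathcal E}(n)=2^{\Theta(\sqrt{n\log n})}$.

*Proof of the upper bound.* Consider a normal program of size $n$, and ignore the trees of value $\bot$. Let $\lambda_1<\lambda_2<\cdots$ be the levels of its factors, and let $m_j$ be the number of clauses whose factor has level $\lambda_j$. A tree has *stage* $j$ if its value is a point of level $\lambda_j$, and stage $0$ if its value is not a point. Increasing a value never increases its stage or its shadow.

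Let $E(A,j)$ be the set of minimal shadows of legal trees for $A$ of stage at most $j$. Let $V_j$ consist of $0$, the first two coordinates of the points used as factors, and the coordinates occurring in the sets $E(A,i)$ with $i\le j$. Then $|V_0|\le2n+1$.

*Claim.* Every legal tree of stage $j\ge1$ can be improved to a legal tree of the same stage and the same third coordinate, whose first two coordinates lie in $V_{j-1}$.

We argue by induction on the tree. If the root factor is a point, it supplies the first two coordinates. If the root clause is unary with any other factor, apply the induction hypothesis to the subtree. At a conjunction, apply it to the subtrees of stage $j$. A subtree of lower stage affects the conjunction only through its shadow, so we replace it by a tree whose shadow is no larger and lies in $E(\cdot,j-1)$. This proves the claim.

A shadow in $E(A,j)\setminus E(A,j-1)$ is attained by a reduced tree of stage $j$. By Lemma 2.1(1), the third coordinate of that tree is a sum of a subset of $m_j$ fixed numbers. By the claim, the shadow coordinate that $\lambda_j$ leaves unchanged lies in $V_{j-1}$. By minimality, this coordinate determines the shadow within $E(A,j)$. The other coordinate lies in $V_{j-1}$ or equals the subset sum. Hence
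$$|V_j|\le|V_{j-1}|+\min\big(n|V_{j-1}|,\ 2^{m_j}\big).$$

Put $\ell=\sqrt{n\log n}$. At most $n/\ell$ levels have $m_j>\ell$, so for all $j$
$$|V_j|\le(2n+1+n2^\ell)(n+1)^{n/\ell}=2^{O(\ell)}.$$
At most one optimal answer of an atom is not a point. Each of the others is determined by its level and its first two coordinates, and these lie in $V_{j-1}$ by the claim. So there are $2^{O(\ell)}$ optimal answers. ∎

*Proof of the lower bound.* Associate the interval $[X,1-Y]$ with a value of shadow $(X,Y,0)$. Meets correspond to intersections, and larger values have larger intervals. Let the *trace* of an atom be the union of the intervals of its legal trees. An atom has at least as many optimal answers as its trace has connected components.

Let $m=2^b\geq 2$ and $R=2m$. For digits $a_1,\dots,a_k\in\{0,\dots,m-1\}$, define $J(a_1,\dots,a_k)=[X,1-Y]$ by
$$X=\sum_{i\le k}2a_iR^{-i},\qquad Y=\sum_{i\le k}(R-1-2a_i)R^{-i}.$$
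For fixed $k$ these intervals are pairwise disjoint and have length $R^{-k}$. Adding a digit gives a subinterval. Both $X$ and $Y$ are sums of nonnegative contributions, one for each of the $kb$ bits of the digits.

We build the program in rounds. Round $k$ introduces atoms $P_{j,\varepsilon}$ for the bits $j$ of the $k$-th digit. The trace of $P_{j,\varepsilon}$ will be the union of the intervals $J(a_1,\dots,a_k)$ in which bit $j$ equals $\varepsilon$.

For round $k+1$, choose a level $\lambda$ of type 1 above all levels used so far. Let $t_{j,\varepsilon}$ be the contribution to $X$ of bit $j$ with value $\varepsilon$. Using new atoms, add the clauses
$$G_0\xleftarrow{(\lambda,0)}\qquad G_j\xleftarrow{\langle\lambda,\,t_{j,\varepsilon}\rangle}G_{j-1},P_{j,\varepsilon}\qquad L_a\xleftarrow{\langle\lambda,\,2aR^{-k-1}\rangle}G_{kb}$$
for all $1\le j\le kb$, $\varepsilon\in\{0,1\}$ and $a<m$.

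A tree for $L_a$ chooses a bit string, and hence a digit string $\bar a$. It adds up the left endpoint of $J(\bar a,a)$ in its third coordinate. So the trace of $L_a$ is the union of the intervals $J(\bar a)$, each cut off on the left at that endpoint.

A symmetric construction at a new level of type 2 gives atoms $L'_a$ that cut off on the right. The clause $D_a\leftarrow L_a,L'_a$ then gives $D_a$ the trace $\bigcup_{\bar a}J(\bar a,a)$. For each new bit $j$, add $P_{j,\varepsilon}\leftarrow D_a$ for all the digits $a$ in which that bit equals $\varepsilon$.

After $m$ rounds the size is $O(m^2\log m)$, and the trace of the last atom $D_0$ has $m^{m-1}$ components. This number is $2^{\Omega(\sqrt{n\log n})}$. ∎

## 6 Conclusions

We have classified the finite products of linear qualification domains by the number of components that accumulate. None of them combines polynomially many optimal answers with polynomial translations, in the sense of Definition 2.5, of min-plus programs. For ground programs over the domains of RR10, with rational numbers written in binary, the consequences are as follows.

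1. For products with at most one component among $\mathcal U,\mathcal W,\mathcal W_d$, all optimal answers are computable in polynomial time, and translations need size $2^{\Omega(n/\log n)}$. This covers van Emden's programs. It turns the informal remark of RR10 on semiring-based CLP into a theorem.
2. For products with two such components, including $\mathcal U\otimes\mathcal W$, the obstacle disappears, but solvability of goals is PSPACE-complete. Hardness follows from Proposition 4.2, using the ladder $\tau_j=2^j$ in $\mathcal W$ and $\mathcal W_d$ and the ladder $\tau_j=1-2^{j-K-1}$ in $\mathcal U$. For membership, an alternating polynomial-time machine explores a branch of a reduced tree and checks the thresholds along it.

The lower bound has two limits. It concerns finite ground programs, whereas with data constructors a program can keep a stack of pending atoms. It also uses very large weights, and it makes no claim about translations whose size may grow with the number of bits in the weights.

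Two questions remain open. The first is whether the factor $\log n$ can be removed from the exponent of the lower bound. The second is whether every domain expressible in $\mathcal R$ has either polynomially many or $2^{n^{\Omega(1)}}$ optimal answers. Theorem 5.1 is compatible with this weaker dichotomy.
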